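# The Small Ball Method and the Exact Estimation Error of Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

## Summary

The small ball method gives an upper bound on the estimation error of a norm penalized least squares estimator, once the trade-off parameter $\lambda$ exceeds a threshold. In this report we obtain two-sided estimates, which in many cases have the exact constant.

First, under the hypotheses of the main theorem of Mullink [2023], we replace the term of that theorem that grows linearly in $\lambda$ by the bias of the estimator, and we prove a corresponding lower bound.

The main result concerns every $\lambda\ge0$. It compares the error with that of the same procedure in a Gaussian white noise model. Up to an explicit remainder, the delocalized small ball assumption makes the two comparable, and a Lindeberg condition makes them equal. No upper bound on the quadratic process is needed. We show that the remainder is of lower order for arbitrary norms in dimension $o(N)$, for the LASSO, for the trace norm, and for Hölder and Sobolev norms. The design need not be Gaussian, and the noise may be heavy tailed and depend on the design.

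## 1 Introduction

We begin with notation. Let $(X,Y)$ have law $P$, let $\mu$ be the law of $X$, and let $P_N$ be the empirical measure of $N$ independent copies. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $G$ be the centered linear Gaussian process on $L^2(P)$ with covariance $\operatorname{Cov}(g,g')/N$, which is also the covariance of $P_N-P$. With independent random signs $\epsilon_i$, put

$$\omega(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|(P_N-P)g|+\mathbb E\sup_{g\in\mathcal G}|G(g)|,\qquad \operatorname{Rad}T=\mathbb E\sup_{h\in T}\Big|\frac1N\sum_{i=1}^N\epsilon_ih(X_i)\Big|.$$

We write $x\lesssim y$ for $x\le Cy$. The constants $C,c,c_0>0$ are absolute, except that under Assumption 3.1 or 3.2 they may depend on the parameters of that assumption. We follow the usual conventions that minimizers exist and that suprema can be computed over countable subsets.

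### 1.1 Problem setting

Let $E\subset L^2(\mu)$ be a vector space with a norm $\Psi$, and let $\mathcal F\subset E$ be convex. Let $f^*$ minimize $P(f-Y)^2$ over $\mathcal F$, and put $\xi=Y-f^*(X)$ and $H=\mathcal F-f^*$. By convexity, $P\xi h\le0$ for $h\in H$. We study any minimizer $\hat f$ of

$$P_N(f-Y)^2+\lambda\Psi(f),\qquad f\in\mathcal F .$$

Define

$$Z(h)=2(P_N-P)\xi h,\qquad W(h)=2G(\xi h),\qquad \Gamma(h)=\lambda\big(\Psi(f^*+h)-\Psi(f^*)\big)-2P\xi h .$$

The function $\Gamma$ is convex and $\Gamma(0)=0$. Three minimization problems over $H$ will be used.

1. The error $\hat h=\hat f-f^*$ minimizes $\hat J(h)=P_Nh^2-Z(h)+\Gamma(h)$.
2. The *white noise error* $\tilde h$ minimizes $\tilde J(h)=\|h\|^2-W(h)+\Gamma(h)$. We put $s_\lambda^2=\mathbb E\|\tilde h\|^2$.
3. For $K>0$, the function $h_K$ minimizes $K\|h\|^2+\Gamma(h)$. Thus $f^*+h_1$ minimizes the penalized population risk, and $b_\lambda=\|h_1\|$ is the *bias*.

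Whenever $W$ appears, we assume that $\operatorname{Var}(\xi h)\le\sigma^2\|h\|^2$ for all $h\in E$. The number $s_\lambda$ depends on $P$ only through $f^*$, the inner product, and the means and covariances of the variables $\xi h$.

### 1.2 Earlier results

The delocalized small ball assumption (DSBA) of Mullink [2023] requires that

$$P(|h|\ge\kappa_0\|h\|)\ge\epsilon_0\quad\text{for all }h\in H\text{ with }\|h\|\ge r_0 .$$

The case $r_0=0$ is the assumption of Mendelson [2015].

Fix $\rho,r>0$ and $\theta\in(0,1]$. Put $\gamma=\theta/10$ and $H_{\rho,r}=\{h\in H:\Psi(h)\le\rho,\ \|h\|\le r\}$. Let $\mathcal A$ be the event that

$$|Z(h)|\le\gamma r^2\ \text{ on }H_{\rho,r},\qquad P_Nh^2\ge\theta r^2\ \text{ on }H_{\rho,r}\cap\{\|h\|=r\}.$$

Under the DSBA this event is likely when $\theta=\kappa_0^2\epsilon_0/8$ and $r$ exceeds the usual critical radii.

The sparsity parameter is $\Delta=\inf_h\sup_z z(h)$. Here $h\in H_{\rho,r}$ has $\Psi(h)=\rho$, and $z$ has dual norm one and satisfies $z(v)=\Psi(v)$ for some $v$ with $\Psi(v-f^*)\le\rho/20$.

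Write $\lambda=\lambda_0\gamma r^2/\rho$. Theorem 3.2 of Mullink [2023], which extends the main theorem of Lecué and Mendelson [2018], says that if $\lambda_0\Delta>\rho$, then on $\mathcal A$

$$\|\hat f-f^*\|\le\max\Big\{r',\frac{\lambda_0r}9\Big\},\qquad r'=r\max\Big\{1,\frac{\lambda_0\rho}{10(\lambda_0\Delta-\rho)}\Big\}.\tag{1}$$

We have restored the factor $\lambda_0$ in the numerator of $r'$, which is lost in a rearrangement in the proof of Lemma 3.8 there. If $\Delta\ge4\rho/5$ and $\lambda_0\ge10/7$, then $r'=r$. Upper bounds in terms of $\Psi(f^*)$ are in Lecué and Mendelson [2017]. For small $\lambda$, Chinot et al. [2022] give upper bounds of the order of the noise level.

More precise information is available in narrower settings.

- Chatterjee [2014] characterizes the error of constrained least squares in the Gaussian sequence model. Van de Geer and Wainwright [2017] prove concentration results for penalized estimators, and Bellec [2017] proves lower bounds for fixed designs.
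- Exact asymptotics in proportional dimension go back to Bayati and Montanari [2012]. They extend to independent entries (Han and Shen [2023]) and, for Lipschitz losses, to designs with a Poincaré inequality (Zhang et al. [2026]).
- Closest to this report is the work of Bellec and Kuchibhotla [2019]. For subgaussian designs, and errors lying in a cone of small Gaussian width, they approximate $\hat h$ by the minimizer of $\|h\|^2-Z(h)+\Gamma(h)$. They identify the error with $s_\lambda$ when the design is standard Gaussian and the noise is independent of it.
- Lecué and Shang [2026] determine the error of the LASSO up to constants for every signal. Their design is Gaussian with diagonal covariance, and their noise is Gaussian and independent. In the isotropic case, their upper bound excludes an interval of values of $\lambda$ of order $\sigma\sqrt{\log(d/N)/N}$.

### 1.3 Overview of the report

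We address three questions.

(i) What should replace the term $\lambda_0r/9$ in (1)?

(ii) Can a one-sided bound on the quadratic process determine the error, also below the threshold on $\lambda$?

(iii) When can the constant be identified?

Theorem 3.1 answers the first question. Theorem 3.2, the main result, addresses the other two. It says that, in root mean square,

$$\big|\,\theta\|\hat f-f^*\|-s_\lambda\big|\le\sqrt{1-\theta}\;s_\lambda+\text{remainder},$$

where $\theta$ is the constant in the lower bound on the quadratic process. Section 2 proves the estimates for empirical processes. Section 3 states the results on estimators and then proves them. Section 4 shows that the main restrictions are needed.

## 2 The small ball method

### 2.1 The quadratic process

For $T\subset E$ put $Q_\theta(T)=\mathbb E\sup_{h\in T}(\theta\|h\|^2-P_Nh^2)_+$. The following truncation argument is standard.

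**Lemma 2.1.** *For every $M>0$,*

$$Q_\theta(T)\le\sup_{h\in T}\big(\theta\|h\|^2-P\min\{h^2,M^2\}\big)_++8M\operatorname{Rad}T .$$

*Proof.* Use $h^2\ge\min\{h^2,M^2\}$. Then apply symmetrization and contraction to the function $x\mapsto\min\{x^2,M^2\}$, which is $2M$-Lipschitz and vanishes at zero. □

**Example 2.1.** Under the DSBA, take $T\subset H$, $\theta\le\kappa_0^2\epsilon_0$ and $M=\kappa_0\sup_T\|h\|$. The first term is then at most $\theta r_0^2$.

**Example 2.2.** For $\theta=1$, the first term is at most the Lindeberg quantity $\sup_TPh^2\mathbf 1\{|h|>M\}$. It vanishes if $M=\sup_T\|h\|_\infty$. This will give $\theta=1$ for Hölder and Sobolev balls, although their DSBA constant $\epsilon_0$ tends to zero with $r_0$.

### 2.2 The multiplier process

To compare $Z$ with $W$ without losing a constant factor, we use a different soft maximum at each vertex of a chaining tree.

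**Definition 2.1.** Let $S\subset E$ be finite. A *scheme* for $S$ consists of

- a finite tree with root $o$ whose leaves are the elements of $S$;
- a bounded function $u_e$ of $(X,Y)$ for each edge $e$;
- a number $\beta_v>0$ for each inner vertex $v$;
- a function $g_\circ\in L^2(P)$.

Let $n_v$ be the number of children of $v$. Write $v\prec t$ if the leaf $t$ descends from $v$, and let $u_{vt}$ be the sum of the $u_e$ along the path from $v$ to $t$. Put

$$A_1=\max_t\sum_{v\prec t}\frac{\log n_v}{N\beta_v},\qquad A_2=\max_t\sum_{v\prec t}\beta_vPu_{vt}^2,\qquad a=\max_t\sum_{v\prec t}\beta_v\max_{t'\succ v}\|u_{vt'}\|_\infty .$$

Then $\mathfrak e(S)$ is the infimum, over all schemes with $a\le1$, of

$$A_1+a\Big(A_2+\max_{t\in S}\|t\|^2\Big)+\omega\big(\{2\xi t-g_\circ-u_{ot}:t\in S\}\big).$$

For subgaussian classes, Lemma 5.3 shows that $\mathfrak e(S)$ is of lower order as soon as $\log|S|=o(N)$.

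**Theorem 2.1.** *For all real numbers $(c_t)_{t\in S}$,*

$$\Big|\mathbb E\max_{t\in S}\big(Z(t)+c_t\big)-\mathbb E\max_{t\in S}\big(W(t)+c_t\big)\Big|\le C\mathfrak e(S),\tag{2}$$

$$\mathbb E\max_{t\in S}\big(Z(t)-P_Nt^2+c_t\big)\ge\mathbb E\max_{t\in S}\big(W(t)-\|t\|^2+c_t\big)-C\mathfrak e(S).\tag{3}$$

Inequality (3) takes the place of a uniform upper bound on $P_Nt^2$.

Lindeberg's method for a single soft maximum is used by Chatterjee [2005]. Chernozhukov et al. [2016] use soft maxima to approximate non-centered empirical processes. The nested recursion below is familiar from nested logit models and spin glasses. The proof of (3) uses the principle that a differentially private choice does not overfit (Dwork et al. [2015]).

*Proof.* The term $g_\circ$ adds the same centered variable to every leaf. So, at the cost of the $\omega$ term, we may replace $Z(t)$ by $(P_N-P)u_{ot}$ and $W(t)$ by $G(u_{ot})$.

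*Step 1: smoothing.* For a vector $z$ indexed by the edges, let $z_{vt}$ denote its sums along paths. Put $F_t=Nc_t$ at the leaves and

$$F_v(z)=\frac1{\beta_v}\log\sum_{w\text{ child of }v}e^{\beta_v(z_{vw}+F_w(z))},\qquad F=F_o .$$

Consider the walk from the root that moves from $v$ to $w$ with probability $e^{\beta_v(z_{vw}+F_w-F_v)}$, and let $\pi_z$ be the law of its final leaf. The number $F_v$ equals the mean of $z_{vw}+F_w$ under this transition, plus $1/\beta_v$ times the entropy of the transition. By induction over the tree,

$$\max_t(z_{ot}+Nc_t)\le F(z)\le\int(z_{ot}+Nc_t)\,d\pi_z(t)+NA_1.\tag{4}$$

*Step 2: derivatives.* Fix a direction $x$, and suppose that $\sum_{v\prec t}\beta_v\max_{t'\succ v}|x_{vt'}|\le\bar a$ for every leaf $t$. Primes denote derivatives in the direction $x$. Sums run along the walk, and $\mathbb E_\pi$ is expectation over the walk.

We have $F_v'=\mathbb E_\pi[x_{vt}\mid v]$. Hence the numbers $y_{vw}=x_{vw}+F_w'-F_v'$ are martingale differences along the walk. They sum to $x_{ot}-F'$ and satisfy $\sum\beta_v|y_{vw}|\le2\bar a$. Moreover $(\log\pi_z(t))'=\sum\beta_vy_{vw}$, so that

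$$e^{-2\bar a}\pi_z\le\pi_{z+x}\le e^{2\bar a}\pi_z.\tag{5}$$

By orthogonality of martingale differences and Jensen's inequality,

$$F''=\mathbb E_\pi\Big[x_{ot}\sum\beta_vy_{vw}\Big]=\mathbb E_\pi\sum\beta_vy_{vw}^2\le\mathbb E_\pi\sum\beta_vx_{vt}^2.\tag{6}$$

Differentiating once more gives

$$F'''=\mathbb E_\pi\Big[\sum\beta_vy_{vw}\cdot\sum\beta_vy_{vw}^2\Big]+2\,\mathbb E_\pi\sum\beta_vy_{vw}(F_w''-F_v'').$$

The first term is at most $2\bar aF''$ in absolute value. In the second term, the contribution of $F_v''$ vanishes. By (6) for the subtree at $w$, the number $F_w''$ is the conditional expectation of the part of $\sum\beta y^2$ that comes after $w$. So the second term is at most $4\bar aF''$ in absolute value.

Thus $|F'''|\le6\bar aF''$. Gronwall's inequality and Taylor's formula give

$$\big|F(z+x)-F(z)-F'(z)-\tfrac12F''(z)\big|\le\bar ae^{6\bar a}F''(z).\tag{7}$$

*Step 3: replacement.* Let $x_1,x_2,\dots$ be independent copies of $(u_e(X,Y)-Pu_e)_e$, the first $N$ of which come from the sample. Put $z_j=2^{-j/2}\sum_{i\le2^jN}x_i$.

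To pass from the law of $z_j$ to that of $z_{j+1}$, replace the summands $2^{-j/2}x_i$ one at a time by independent copies of $2^{-(j+1)/2}(x_1+x_2)$. Both vectors are centered and have the same covariance, and both allow $\bar a=3a2^{-j/2}$. For either vector, and $z$ independent of it, (6) gives $\mathbb EF''(z)\le2^{-j}A_2$. By (7),

$$|\mathbb EF(z_j)-\mathbb EF(z_{j+1})|\le C2^{-j/2}NaA_2 .$$

The vectors $z_j$ are bounded in $L^2$ and converge in law to $z_\infty=(NG(u_e))_e$, and $F$ is Lipschitz. Hence $|\mathbb EF(z_0)-\mathbb EF(z_\infty)|\le CNaA_2$. Together with (4), this proves (2).

*Step 4: the quadratic term.* Define $F$ with $c_t-\|t\|^2$ in place of $c_t$. Apply (5) twice with $\bar a=2a$, and use that $z_0-x_i$ is independent of $X_i$:

$$\mathbb E\int t(X_i)^2\,d\pi_{z_0}\le e^{4a}\,\mathbb E\int\|t\|^2\,d\pi_{z_0-x_i}\le e^{8a}\,\mathbb E\int\|t\|^2\,d\pi_{z_0}.$$

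Thus $\mathbb E\int(P_Nt^2-\|t\|^2)\,d\pi_{z_0}\le Ca\max_t\|t\|^2$. Bound the maximum on the left of (3) from below by the average under $\pi_{z_0}$. Then (4) and Step 3 give (3). □

## 3 Applications

### 3.1 Over-regularized estimators

The first result uses only the hypotheses of (1).

**Theorem 3.1.** *Suppose that $\lambda_0\Delta>\rho$, and let $\delta\in(0,1)$. With probability at least $\mathbb P(\mathcal A)-2\delta$,*

$$\frac{\delta b_\lambda-r'}2\le\|\hat f-f^*\|\le r'+\Big(\frac2\theta+\frac1{\sqrt{\theta\delta}}\Big)b_\lambda .$$

*Moreover, $b_\lambda\le\max\{r',\theta\lambda_0r/20\}$.*

For fixed $\theta$ and $\delta$, this recovers (1) up to constants, and it shows that $r'+\|\hat f-f^*\|$ is of the order of $r'+b_\lambda$. The gain can be arbitrarily large. For example, if $\mathcal F=E$, then $b_\lambda\le\|f^*\|$ for all $\lambda$, whereas (1) diverges as $\lambda\to\infty$.

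### 3.2 Estimators with an arbitrary trade-off parameter

We now drop the condition on $\lambda$ and localize by penalized excess risk. Fix $\theta\in(0,1]$ and $\kappa\in(0,1/2]$. For $h\in H$ put

$$\Phi(h)=\theta\|h\|^2+\Gamma(h)-\theta\|h_\theta\|^2-\Gamma(h_\theta),\qquad T_R=\{h\in H:\Phi(h)\le R^2\}.$$

By strong convexity, $\Phi(h)\ge\theta\|h-h_\theta\|^2$. The critical radius $r_\lambda$ is defined by

$$V=\sup_{h\in H}\big[W(h-h_\theta)-(1-\kappa)\Phi(h)\big],\qquad r_\lambda^2=\|h_\theta\|^2+\mathbb EV+\frac{\sigma^2}N .$$

Ordinary nets are too large for sparsity inducing norms. We therefore allow random rounding, as in Maurey's empirical method.

**Definition 3.1.** A *net* for $T_R$ is a triple $(S,U,\eta)$, with $S\subset T_{2R}$ finite and $U\subset E$, such that every $h\in T_R$ has a probability measure $\nu_h$ on $S$ with

$$h-\int t\,d\nu_h\in U,\qquad\int\Phi\,d\nu_h\le\Phi(h)+\eta,\qquad\int\|t-h\|\,(\|t\|+\|h\|)\,d\nu_h\le\eta .$$

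The *defect* at radius $R$ is

$$\mathfrak d(R)=Q_\theta(T_{2R})+\inf_{(S,U,\eta)}\big[\eta+\omega(2\xi U)+\mathfrak e(S)\big].$$

**Theorem 3.2 (main result).** *Let $\lambda\ge0$, and let $R>0$ satisfy $\kappa R^2\ge2r_\lambda^2$. The event $\mathcal B=\{\hat h\in T_R\}$ satisfies*

$$\mathbb P(\mathcal B^c)\le\frac{r_\lambda^2+C\mathfrak d(R)}{\kappa R^2}.\tag{8}$$

*For every 1-Lipschitz function $\varphi$ on $L^2(\mu)$,*

$$\Big(\mathbb E\,\mathbf 1_{\mathcal B}\big(\varphi(\theta\hat h)-\mathbb E\varphi(\tilde h)\big)^2\Big)^{1/2}\le\sqrt{1-\theta}\;s_\lambda+C\sqrt{\mathfrak d(R)}+\frac{3\sigma}{\sqrt N}.\tag{9}$$

*In particular,*

$$\Big(\mathbb E\,\mathbf 1_{\mathcal B}\big(\theta\|\hat f-f^*\|-s_\lambda\big)^2\Big)^{1/2}\le\sqrt{1-\theta}\;s_\lambda+C\sqrt{\mathfrak d(R)}+\frac{4\sigma}{\sqrt N}.\tag{10}$$

Suppose that $\theta$ is fixed, that $\mathbb P(\mathcal B)\to1$, and that the last two terms of (10) are $o(s_\lambda)$. Then the root mean square error on $\mathcal B$ lies asymptotically between

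$$\frac{s_\lambda}{1+\sqrt{1-\theta}}\qquad\text{and}\qquad\frac{s_\lambda}{1-\sqrt{1-\theta}} .$$

The lower end is at least $s_\lambda/2$, whatever the small ball constants are. For $\theta=1$ the two ends coincide.

**Relationship to the bound (1).** Under the Gaussian version of the multiplier condition in $\mathcal A$, the new radius is at most of the order of (1), apart from a parametric term.

**Proposition 3.1.** *One always has $s_\lambda\le2r_\lambda$. If $\kappa=1/2$, $\Delta\ge4\rho/5$, $\lambda_0\ge10$ and $\mathbb E\sup_{H_{\rho,r}}W\le\gamma r^2$, then $r_\lambda\le\lambda_0r/4+3\sigma/\sqrt{\theta N}$.*

### 3.3 Examples

In this subsection $\theta=1$. The first assumption concerns subgaussian classes. The second concerns the smoothness classes for which the DSBA was introduced.

**Assumption 3.1** (parameters $L$ and $q>2$). We have $\|\xi\|_{L^q}\le L\sigma$. For all $h\in E$, we have $\|h\|_{\psi_2}\le L\|h\|$ and $\operatorname{Var}(\xi h)\ge\sigma^2\|h\|^2/L^2$.

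**Assumption 3.2** (parameters $L$, $\alpha\in(0,2)$, $\chi\in(0,1]$ and $q>2/\chi$). The numbers $\sigma$, $\|\xi\|_{L^q}$ and $\Psi(f^*)$ are at most $L$. For every $\varepsilon>0$, the unit ball of $\Psi$ is covered by $\exp(L\varepsilon^{-\alpha})$ sup-norm balls of radius $\varepsilon$. For all $h\in E$, we have $\|h\|_\infty\le L\|h\|^\chi\Psi(h)^{1-\chi}$.

Let $\mu$ have a density bounded below on $[0,1]^d$. By the classical entropy and Gagliardo–Nirenberg estimates, the last two conditions hold for the Sobolev norm $W^{m,p}$ with $m>d/\min\{p,2\}$. The exponents are $\alpha=d/m$ and $\chi=(m-d/p)/(m-d/p+d/2)$. Hölder norms correspond to $p=\infty$.

**Theorem 3.3.**

*(a) Under Assumption 3.1, let $\dim E=d\le c_0N$. For all $\mathcal F$, $\Psi$, $f^*$, $\lambda\ge0$ and $R\ge r_\lambda$,*

$$\mathfrak d(R)\lesssim(d/N)^cR^2 .$$

*(b) Under Assumption 3.1, let $X$ be isotropic, let $\mathcal F=E$ consist of all linear functionals, and let $\lambda>0$. Let $\Psi$ be the $\ell_1$ norm on $\mathbb R^d$, with $\ell=\log(ed)$, or the trace norm on $\mathbb R^{d_1\times d_2}$, with $\ell=d_1+d_2$. For every $f^*$ and $\max\{r_\lambda,\sigma\sqrt{\ell/N}\}\le R\le c_0\sigma$,*

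$$\mathfrak d(R)\lesssim(R/\sigma)^cR^2 .$$

*(c) Under Assumption 3.2, put $r_N=N^{-1/(2+\alpha)}$ and fix $K\ge1$. If $\max\{r_\lambda,r_N\}\le R\le\min\{K\sqrt\lambda,c_0\}$, then*

$$\mathfrak d(R)\lesssim R^{2+c},$$

*where the constants may also depend on $K$. If $\kappa=1/2$ and $\lambda\gtrsim r_N^2$, then $r_\lambda\lesssim\sqrt\lambda$.*

**Corollary 3.1.** *Consider a sequence of problems with $N\to\infty$, in which the parameters of the assumptions are fixed. Parts (a) to (c) refer to the three cases of Theorem 3.3, with $\kappa$ fixed.*

*(a) If $d=o(N)$, then $\|\hat f-f^*\|=s_\lambda+o_P(r_\lambda)+O_P(\sigma/\sqrt N)$.*

*(b) If $R_0=\max\{r_\lambda,\sigma\sqrt{\ell/N}\}=o(\sigma)$, then $\|\hat f-f^*\|=s_\lambda+o_P(R_0)+O_P(\sigma/\sqrt N)$.*

*(c) If $\kappa=1/2$ and $r_N^2\lesssim\lambda\to0$, then $\|\hat f-f^*\|=s_\lambda+o_P(\max\{r_\lambda,r_N\})$.*

*(d) For the LASSO in case (b) of Theorem 3.3, suppose that $\operatorname{Var}(\xi h)=\sigma^2\|h\|^2$ for all $h$. Then*

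$$s_\lambda^2=\sum_{j=1}^d\mathbb E\Big(\operatorname{soft}_{\lambda/2}\big(f_j^*+\sigma g/\sqrt N\big)-f_j^*\Big)^2,$$

*where $g$ is standard normal and $\operatorname{soft}_x(y)=\operatorname{sign}(y)(|y|-x)_+$. For all $f^*$ and $\lambda$ such that $\sqrt Ns_\lambda/\sigma\to\infty$ and $\ell^Cs_\lambda/\sigma\to0$,*

$$\|\hat f-f^*\|/s_\lambda\to1\quad\text{in probability}.$$

Part (d) requires neither sparsity of $f^*$ nor independent coordinates of $X$. It includes values of $\lambda$ below the noise threshold, where false positives dominate the error. Compared with Lecué and Shang [2026], it gives the exact constant, allows non-Gaussian design and noise, and restricts $\lambda$ only through the size of $s_\lambda$. Their result also covers diagonal covariances and errors close to $\sigma$, which (d) does not.

### 3.4 Proof of previous results

#### 3.4.1 Over-regularized estimators

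For $h\in H$ put $\tau(h)=\max\{1,\|h\|/r,\Psi(h)/\rho\}$, so that $h/\tau(h)\in H_{\rho,r}$. Every functional $z$ in the definition of $\Delta$ satisfies $\Psi(f^*+h)\ge\Psi(f^*)-\rho/10+z(h)$. This gives the estimate of Lecué and Mendelson:

$$\Gamma(h)\ge\lambda\big(\tau(h)\Delta-\rho/10\big)\quad\text{whenever }\tau(h)=\Psi(h)/\rho.\tag{11}$$

*Proof of Theorem 3.1.* Suppose that $\Gamma(h)\le\gamma r^2\tau(h)$. Then (11) implies

$$r\tau(h)\le\max\{r',\|h\|\}.\tag{12}$$

This applies to each $h_K$, because $\Gamma(h_K)\le0$. On $\mathcal A$ we have $|Z(h)|\le\gamma r^2\tau(h)$ on all of $H$, so it also applies to $\hat h$, because $\Gamma(\hat h)\le Z(\hat h)$.

Put $x=\|\hat h\|$ and $B_K=\|h_K\|$. Optimality of $h_K$ gives

$$\Gamma(h)\ge\Gamma(h_K)-2K\langle h_K,h-h_K\rangle,\qquad h\in H.\tag{13}$$

Combining (12), (13) and $\hat J(\hat h)\le\hat J(h_K)$, we obtain on $\mathcal A$

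$$P_N\hat h^2-2KB_Kx+2KB_K^2\le P_Nh_K^2+\gamma r\big(\max\{r',x\}+\max\{r',B_K\}\big).\tag{14}$$

By Markov's inequality, outside an event of probability $2\delta$ we have $P_Nh_K^2\le B_K^2/\delta$ for both $K=1$ and $K=1/\delta$.

For the upper bound take $K=1$. We may assume that $x\ge\max\{r',b_\lambda\}$. Then $\tau(\hat h)=x/r$ by (12), so $P_N\hat h^2\ge\theta x^2$. Now (14) gives $\theta x^2\le2(b_\lambda+\gamma r)x+b_\lambda^2/\delta$. The upper bound follows, since $2\gamma r/\theta\le r'$.

For the lower bound take $K=1/\delta$. Add (13) for $h_K$ at $h=h_1$ to (13) for $h_1$ at $h=h_K$. This gives $\langle h_1-Kh_K,h_1-h_K\rangle\le0$. Hence $(b_\lambda-B_K)(b_\lambda-KB_K)\le0$, and so $B_K\ge\delta b_\lambda$. If $B_K\le\max\{r',x\}$, the lower bound follows at once. Otherwise (14) gives $KB_K^2-2KB_Kx\le2\gamma rB_K$, and hence $x\ge(B_K-r')/2$.

Finally, suppose that $b_\lambda\ge r'$. Then (13) at $h=0$ and (12) give $2b_\lambda^2\le\lambda\Psi(h_1)\le\lambda\rho b_\lambda/r$. Thus $b_\lambda\le\theta\lambda_0r/20$. □

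#### 3.4.2 The main result

The definition of $V$ gives

$$\tilde J(h)-\tilde J(h_\theta)\ge\kappa\Phi(h)-V-\|h_\theta\|^2,\qquad h\in H.\tag{15}$$

*Proof of Theorem 3.2.* Fix a net, and write $\mathfrak d$ for the corresponding sum in Definition 3.1. We take the infimum over nets at the end. Put

$$\hat Q=\sup_{h\in T_{2R}}(\theta\|h\|^2-P_Nh^2)_+,\qquad\hat\eta=\eta+\sup_U|Z| .$$

*Step 1: localization.* Suppose that $\hat h\notin T_R$. The segment from $h_\theta$ to $\hat h$ then contains a point $h$ with $\Phi(h)=R^2$. By convexity, $\hat J(h)\le\hat J(h_\theta)$. Therefore

$$\kappa R^2\le\sup_{h\in T_R}\big[Z(h-h_\theta)-(1-\kappa)\Phi(h)\big]+\big[\hat Q+P_Nh_\theta^2-\theta\|h_\theta\|^2\big].$$

Both terms on the right are nonnegative for every sample. The second has mean at most $\mathfrak d+\|h_\theta\|^2$. The first is at most

$$\max_{t\in S}\big[Z(t)-(1-\kappa)\Phi(t)\big]-Z(h_\theta)+\hat\eta,$$

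whose mean is at most $\mathbb EV+C\mathfrak d$ by (2). Markov's inequality gives (8).

*Step 2: the empirical minimum from above.* We have $\tilde J=\Phi+(1-\theta)\|\cdot\|^2-W$ up to an additive constant. Averaging over $\nu_h$ therefore gives

$$\min_S\tilde J\le\inf_{T_R}\tilde J+2\eta+\sup_U|W| .$$

Since $\kappa R^2\ge2r_\lambda^2$, inequality (15) shows that $\tilde J(h)\ge\tilde J(h_\theta)+2\mathbb EV-V$ for $h\notin T_R$. Thus $\inf_{T_R}\tilde J\le\tilde J(\tilde h)+(V-2\mathbb EV)_+$. By (3) with $c_t=-\Gamma(t)$ and Lemma 5.1(ii),

$$\mathbb E\min_S\hat J\le\mathbb E\tilde J(\tilde h)+C\mathfrak d+\frac{2\sigma^2}{\theta N}.\tag{16}$$

*Step 3: a perturbed minimum from below.* Optimality of $\tilde h$ gives $(\Gamma-W)(t)\ge(\Gamma-W)(\tilde h)-2\langle\tilde h,t-\tilde h\rangle$ for $t\in H$. Completing the square,

$$\theta\|t\|^2+\Gamma(t)-W(t)\ge\tilde J(\tilde h)+\frac{\|\theta t-\tilde h\|^2-(1-\theta)\|\tilde h\|^2}\theta.\tag{17}$$

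Let $m=\mathbb E\varphi(\tilde h)$, $\psi(t)=(\varphi(\theta t)-m)^2$ and $p\in(0,1)$. Then

$$p\,\psi(t)\le\|\theta t-\tilde h\|^2+\frac p{1-p}\big(\varphi(\tilde h)-m\big)^2 .$$

Put $I=\min_{t\in S}[\theta\|t\|^2+\Gamma(t)-Z(t)-p\psi(t)/\theta]$. By (2), (17) and Lemma 5.1(i),

$$\mathbb EI\ge\mathbb E\tilde J(\tilde h)-\frac{1-\theta}\theta s_\lambda^2-\frac{p\,\sigma^2}{\theta(1-p)N}-C\mathfrak d.\tag{18}$$

*Step 4: conclusion.* The variable $D=\min_S\hat J-I+\hat Q+\hat\eta$ is nonnegative for every sample, because $S\subset T_{2R}$. On $\mathcal B$,

$$\min_S\hat J\ge\hat J(\hat h)\ge\int\big[\theta\|t\|^2+\Gamma(t)-Z(t)\big]\,d\nu_{\hat h}-\hat Q-\hat\eta .$$

Hence $(p/\theta)\mathbf 1_{\mathcal B}\int\psi\,d\nu_{\hat h}\le D$. By (16) and (18),

$$\mathbb E\,\mathbf 1_{\mathcal B}\int\psi\,d\nu_{\hat h}\le\frac{(1-\theta)s_\lambda^2+C\mathfrak d+2\sigma^2/N}p+\frac{\sigma^2/N}{1-p}.$$

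Optimize with $\inf_p[x^2/p+y^2/(1-p)]=(x+y)^2$ for $x,y\ge0$. Since $\int\|t-\hat h\|^2d\nu_{\hat h}\le\eta$, Minkowski's inequality then gives (9). For (10), take $\varphi=\|\cdot\|$, and note that $0\le s_\lambda-\mathbb E\|\tilde h\|\le\sigma/\sqrt N$ by Lemma 5.1(i). □

*Proof of Proposition 3.1.* Strong convexity and (15) give $\|\tilde h-h_\theta\|^2\le V+\|h_\theta\|^2$. Hence $s_\lambda\le2r_\lambda$.

For the second claim, put $K=\lambda_0/10\ge1$ and $R^2=K^2\theta r^2$, so that $\lambda\rho=K\theta r^2$. Every $h\in T_R$ satisfies $\theta\|h\|^2+\Gamma(h)\le R^2$. If $\tau(h)=\Psi(h)/\rho$, then (11) gives $0.7\,\tau(h)\le K$. If $\tau(h)=\|h\|/r$, then $\Gamma(h)\ge-\lambda\rho\,\tau(h)$ gives $\tau(h)^2-K\tau(h)\le K^2$.

So $\tau\le2K$ on $T_R$. Consequently $\|h_\theta\|\le2Kr$ and $\mathbb E\sup_{T_R}W\le2K\gamma r^2\le R^2/4$. Lemma 5.1(iii) now gives $r_\lambda^2\le5K^2r^2+9\sigma^2/(\theta N)$. □

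#### 3.4.3 The examples

Let $w(T)$ be the expected supremum over $T$ of the absolute value of the isonormal Gaussian process on $L^2(\mu)$.

*Proof of Theorem 3.3.* Since $R\ge r_\lambda$, we have $\|h_1\|\le R$, $\sigma/\sqrt N\le R$, and $\|h\|\le3R$ on $T_{2R}$. Whenever a set is partitioned below, we *represent* each cell by a point at which $\Phi$ is within $\varepsilon R^2$ of its infimum on that cell.

We have $\mathbb E\sup_{T_{2R}}W(h-h_1)\le\mathbb EV+4R^2\le5R^2$. Under Assumption 3.1, the Sudakov–Fernique inequality therefore gives

$$\sigma\,w(T_{2R}-h_1)/\sqrt N\lesssim R^2,\qquad\sigma\,w(T_{2R})/\sqrt N\lesssim R^2.\tag{19}$$

Under the same assumption, $Ph^2\mathbf 1\{|h|>M\}\lesssim R^4/M^2$ on $T_{2R}$, and $\operatorname{Rad}T_{2R}\lesssim w(T_{2R})/\sqrt N$ by Lemma 5.2. Optimizing $M$ in Lemma 2.1 gives

$$Q_1(T_{2R})\lesssim R^2\big(w(T_{2R})/(R\sqrt N)\big)^{2/3}.\tag{20}$$

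**(a)** Let $\varepsilon=d/N$, and let $D$ be the closure of $T_R-T_R$. This is a symmetric convex body in its span, and it contains $T_R-h_1$. By comparison of volumes, $T_R$ can be partitioned into at most $(3/\varepsilon)^d$ cells, each contained in a translate of $\varepsilon D$.

Let $S$ be the set of representatives, and let $\nu_h$ be the point mass at the representative of $h$. This is a net with $U=2\varepsilon D$ and $\eta\lesssim\varepsilon R^2$. Lemma 5.2 and (19) give $\omega(2\xi U)\lesssim\varepsilon R^2$. Since $\log|S|\lesssim\sqrt\varepsilon\,N$, Lemma 5.3 gives $\mathfrak e(S)\lesssim\varepsilon^cR^2$. Finally, insert $w(T_{2R})\le3R\sqrt d$ in (20).

**(b)** Let $a_1(f)\ge a_2(f)\ge\dots$ be the absolute coordinates or the singular values of $f$. Let $\Sigma_m$ be the set of all $f$ for which at most $m$ of these are nonzero, and let $B_m=\{f\in\Sigma_m:\|f\|\le1\}$. Put $k_m=m\log(ed/m)$ for vectors and $k_m=m(d_1+d_2)$ for matrices, where $m$ is capped at $d$ or at $\min\{d_1,d_2\}$. The ratio $k_m/m$ is nonincreasing.

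We use two standard facts. First, $w(B_m)^2$ is of order $k_m$. Second, for $\varepsilon\le1$, the set $B_m$ can be covered by $(C/\varepsilon)^{Ck_m}$ balls of radius $\varepsilon$. For matrices, see Lemma 3.1 of Candès and Plan [2011].

The population minimizer $f_1=f^*+h_1$ is obtained by soft thresholding $f^*$ at $\lambda/2$. Hence $a_j(h_1)=\min\{a_j(f^*),\lambda/2\}$ and

$$\Phi(f-f^*)=\|f-f_1\|^2+\lambda\Psi(f)+2\langle h_1,f\rangle.\tag{21}$$

*Complexity.* Let $m_0=\max\{1,\lfloor R^2/\lambda^2\rfloor\}$. We claim that $k_{m_0}\lesssim NR^2/\sigma^2$. For $m_0=1$, this is the hypothesis on $R$. Otherwise, every $u\in RB_{m_0}$ satisfies $\Phi(h_1+u)\le\|u\|^2+2\lambda\Psi(u)\le3R^2$, and the claim follows from (19).

*Rounding.* Let $\varepsilon=(R/\sigma)^{1/3}\le1/4$ and $j_0=\lfloor16R^2/\lambda^2\rfloor$. Since $\|h_1\|\le R$, we have $a_j(h_1)\le\lambda/4$ for $j>j_0$. In particular $f_1\in\Sigma_{j_0}$. Let $f\in f^*+T_R$. By (21) and the rearrangement inequality, or von Neumann's trace inequality for matrices,

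$$\sum_{j>j_0}a_j(f)\le2R^2/\lambda .$$

Consider the vector of those $a_j(f)$ with $j>j_0$ and $a_j(f)\le\varepsilon^2\lambda$. It lies in the polytope of vectors with entries in $[0,\varepsilon^2\lambda]$ and the same sum. Each vertex of this polytope has at most one entry strictly between the endpoints. Write the vector as a convex combination of vertices, and keep the other $a_j(f)$ and the signs or singular vectors unchanged.

This writes $f$ as a convex combination of points $f'\in\Sigma_m$, where $m=\lceil Cm_0/\varepsilon^2\rceil$, such that

$$\Psi(f')=\Psi(f),\qquad\|f'-f\|^2\le\varepsilon^2\lambda\cdot4R^2/\lambda=4\varepsilon^2R^2 .$$

It follows that $\Phi(f'-f^*)\le\Phi(f-f^*)+9\varepsilon R^2$. Hence $f'-f^*$ belongs to $T'=T_{2R}\cap(\Sigma_m-f^*)$.

*Discretization.* We have $T'-h_1\subset2RB_{2m}$ and $k_{2m}\lesssim\varepsilon^{-2}NR^2/\sigma^2$. So $T'$ can be partitioned into cells of diameter at most $\varepsilon^2R$ whose set $S$ of representatives satisfies

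$$\log|S|\lesssim\varepsilon^{-3}NR^2/\sigma^2=NR/\sigma .$$

Replace each $f'-f^*$ by its representative. This gives a net with $\eta\lesssim\varepsilon R^2$ and $U=\varepsilon^2R\operatorname{conv}B_{2m}$. By Lemma 5.2, $\omega(2\xi U)\lesssim\sigma\varepsilon^2R\sqrt{k_{2m}/N}\lesssim\varepsilon R^2$. Lemma 5.3, (19) and (20) bound the remaining terms.

**(c)** On $T_{2R}$ we have $\Gamma\le4R^2$. Hence $\Psi(h)\le2L+4R^2/\lambda\lesssim1$, and so $\|h\|_\infty\le M:=CR^\chi$.

Note that $NR^{2+\alpha}\ge1$. For $\varepsilon\le1$, any subset of $T_{2R}$ can therefore be partitioned into at most $\exp(C\varepsilon^{-2}NR^2)$ cells of sup-norm diameter at most $\varepsilon R$. Differences within a cell lie in $U_\varepsilon=\{u:\Psi(u)\le C,\ \|u\|_\infty\le\varepsilon R\}$. A sup-norm cover of $U_\varepsilon$ yields brackets for $\xi U_\varepsilon$. So (23) below and Dudley's bound give

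$$\omega(2\xi U_\varepsilon)+\operatorname{Rad}U_\varepsilon\lesssim(\varepsilon R)^{1-\alpha/2}/\sqrt N\le\varepsilon^{1-\alpha/2}R^2.\tag{22}$$

First take $\varepsilon=1$. Bernstein's inequality for the representatives and (22) give $\operatorname{Rad}T_{2R}\lesssim R^2$. By Lemma 2.1, $Q_1(T_{2R})\lesssim R^{2+\chi}$.

Now take $\varepsilon=R^{(q\chi-2)/(7q+4)}$. The representatives for $T_R$ form a net $(S,U_\varepsilon,C\varepsilon R^2)$. Use the scheme in which every leaf is a child of the root, with

$$g_\circ=0,\qquad\beta_o=\varepsilon^{-3},\qquad u_{ot}=2\xi t\,\mathbf 1\{|\xi|\le\varepsilon^7/M\}.$$

Then $A_1\lesssim\varepsilon R^2$, $A_2\lesssim\varepsilon^{-3}R^2$ and $a\le2\varepsilon^4$. The residual class has envelope $2M|\xi|\mathbf 1\{|\xi|>\varepsilon^7/M\}$. Its first and second moments are both at most $C\varepsilon^{-7q}M^q\lesssim\varepsilon^4R^2$. So the $\omega$ term of the scheme is at most

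$$C\varepsilon^4R^2+C\varepsilon^2R\sqrt{\log(2|S|)/N}\lesssim\varepsilon R^2 .$$

This proves the bound on $\mathfrak d(R)$.

For the last claim, note that $\|h_1\|^2\le\lambda\Psi(f^*)$. Let $R=K\sqrt\lambda$ with $K\ge1$. On $T_R-h_1$ we have $\|\cdot\|\le R$ and $\Psi\lesssim K^2$. Dudley's bound gives

$$\mathbb E\sup_{T_R}W(h-h_1)\lesssim K^\alpha R^{1-\alpha/2}/\sqrt N\lesssim K^{1+\alpha/2}\lambda,$$

with constants independent of $K$. For large $K$ this is at most $R^2/4$, and Lemma 5.1(iii) applies. □

*Proof of Corollary 3.1.* For (a) to (c), apply Theorems 3.2 and 3.3 with $R$ equal to $K$ times the radius inside the $o_P$ term. Let $N\to\infty$, and then $K\to\infty$.

In (d), $f^*+\tilde h$ is obtained by soft thresholding a Gaussian vector with mean $f^*$ and covariance $\sigma^2I/N$. This gives the formula for $s_\lambda$.

Take $\kappa=1/(2\ell)$. We show that $r_\lambda^2\lesssim s_\lambda^2+\sigma^2/N$. Choose units with $\sigma^2/N=1$, and put $x=\lambda/2$ and

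$$\mathcal E(x)=\mathbb E(|g|-x)_+^2\asymp(1+x)^{-3}e^{-x^2/2}.$$

In each coordinate, either $|h_{1,j}|=x$ or $f_{1,j}=0$. So (21) gives $\Phi(h_1+y)\ge\sum_j[y_j^2+2(x-|h_{1,j}|)|y_j|]$. Maximizing coordinate by coordinate,

$$\mathbb EV\le4d\,\mathcal E((1-\kappa)x)+4\|h_1\|^2 .$$

If $x^2\le8\ell$, then $\mathcal E((1-\kappa)x)\lesssim\mathcal E(x)$. Otherwise $d\,\mathcal E((1-\kappa)x)\lesssim de^{-\ell}\le1$.

The risk of soft thresholding at a mean $u\ge0$ has derivative $2u\,\mathbb P(|u+g|\le x)\ge0$. So the risk in coordinate $j$ is at least its value $\mathcal E(x)$ at zero. It is also at least $h_{1,j}^2/2$, as one sees on the event that the noise and $f_j^*$ have opposite signs. Hence $d\,\mathcal E(x)+\|h_1\|^2\le3s_\lambda^2$, which proves the claim.

Now take $R^2=K\ell s_\lambda^2$. Theorem 3.3(b) gives

$$\mathfrak d(R)/s_\lambda^2\lesssim K\ell\big(\sqrt{K\ell}\,s_\lambda/\sigma\big)^c .$$

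If $C\ge1/2+1/c$ and $K\to\infty$ slowly enough, this tends to zero. Since $\kappa R^2=Ks_\lambda^2/2$, inequalities (8) and (10) finish the proof. □

## 4 Discussion and conclusion

A lower bound on the quadratic process, together with a Gaussian approximation of the multiplier process, determines the error of penalized least squares up to the remainder in (10). Two examples show what is needed for the exact constant.

**The small ball assumption alone does not give the constant.** Let $|X|=N$ with probability $N^{-2}$ and $|X|=1$ otherwise, and let $Y=X$. Fit the functions $x\mapsto ux$ with penalty $|u|$ and $\lambda=1$. The small ball assumption holds with $\kappa_0=1/\sqrt2$ and $\epsilon_0=1$. With probability tending to one, the estimator is $u=1/2$, while the white noise minimizer tends to $3/4$. Thus $\|\hat f-f^*\|/s_\lambda\to2$.

**Nets of size $e^{o(N)}$ cannot be replaced by nets of size $e^{cN}$.** Fix any $c>0$, and let $d=\lceil e^{cN}\rceil$ and $A=N^{1/4}$. Let $X=(A\epsilon_0,\epsilon_1,\dots,\epsilon_d)$, and let $\xi$ be a further independent sign. Take $\mathcal F=\operatorname{conv}\{e_0,\dots,e_d\}$, $f^*=e_0$, and the $\ell_1$ penalty, which is constant on $\mathcal F$. Assumption 3.1 holds with $\sigma=1$.

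Every $h\in H$ has the form $u(v-e_0)$ with $u\in[0,1]$ and $v\in\operatorname{conv}\{e_1,\dots,e_d\}$, and $|\langle v-e_0,X\rangle|\in[A-1,A+1]$. Minimizing over $u$ first gives

$$A\|\hat h\|=\max_{j\ge1}P_N\xi\epsilon_j+o_P(1),\qquad A\|\tilde h\|=\max_{j\ge1}G(\xi\epsilon_j)+o_P(1).$$

The second maximum tends to $\sqrt{2c}$. The first tends to a strictly smaller limit, because the Cramér transform of a random sign exceeds $x^2/2$ for $x\ne0$. By Lemma 5.1(i), the ratio $\|\hat f-f^*\|/s_\lambda$ therefore tends to a limit below one, for every $\lambda$.

In this example $r_\lambda\asymp s_\lambda\asymp1/A\to0$. For $R\asymp1/A$, take the points $u(e_j-e_0)$ with $u$ on a grid of mesh $R/A^2$ in $[0,R/A]$. They form a net with $\log|S|=(c+o(1))N$, and all terms of the defect other than $\mathfrak e(S)$ are $o(R^2)$.

The results have limitations. The failure probabilities decay polynomially rather than exponentially. The additive estimates in Corollary 3.1 identify the ratio $\|\hat f-f^*\|/s_\lambda$ only when $s_\lambda$ dominates the remainder. For interpolating estimators the defect is in general not small, so Theorem 3.2 does not explain benign overfitting.

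## 5 Appendix

### 5.1 Gaussian concentration

**Lemma 5.1.**

*(i) If $r_\lambda<\infty$ and $\varphi$ is 1-Lipschitz, then $\operatorname{Var}\varphi(\tilde h)\le\sigma^2/N$.*

*(ii) If $r_\lambda<\infty$, then $\mathbb E(V-2\mathbb EV)_+\le2\sigma^2/(\theta N)$.*

*(iii) If $\kappa=1/2$ and $\mathbb E\sup_{T_R}W(h-h_\theta)\le R^2/4$, then $\mathbb EV\le R^2+8\sigma^2/(\theta N)$.*

*Proof.* First replace $H$ by a polytope in $H$ that contains $h_\theta$. On its span, $W(h)=2\langle g,h\rangle$ for a Gaussian vector $g$ with covariance at most $\sigma^2I/N$. The map $g\mapsto\tilde h$ is a proximal map, hence 1-Lipschitz. The Gaussian Poincaré inequality gives (i).

If $h'$ attains $V$, then $\nabla V=2(h'-h_\theta)$, and $V\ge(1-\kappa)\theta\|h'-h_\theta\|^2$ by strong concavity. The Poincaré inequality now gives

$$\operatorname{Var}V\le\frac{8\sigma^2}{\theta N}\,\mathbb EV .$$

Part (ii) follows from $(y-m)_+\le y^2/(4m)$, with $y=V-\mathbb EV$ and $m=\mathbb EV$. Mean and median differ by at most one standard deviation, so we also obtain $\mathbb EV\le2\operatorname{med}V+8\sigma^2/(\theta N)$.

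For general $H$, take an increasing sequence of polytopes that exhausts the suprema. The values of $V$ increase to their limit, and the minimizers converge to $\tilde h$ by strong convexity. The bounds pass to the limit by monotone convergence and Fatou's lemma.

In (iii), with probability at least $1/2$ we have $W(h-h_\theta)\le R^2/2$ on $T_R$. If $\Phi(h)>R^2$, then $h_\theta+R^2(h-h_\theta)/\Phi(h)\in T_R$, so on this event $W(h-h_\theta)\le\Phi(h)/2$. Thus $V$ has a median that is at most $R^2/2$. □

### 5.2 Chaining estimates

We use the majorizing measure theorem (Talagrand [2014], Chapter 2) in two forms.

1. A centered linear process with $\|X_u\|_{\psi_2}\le K\|u\|$ satisfies $\mathbb E\sup_U|X_u|\lesssim Kw(U)$.
2. A finite set $S$ has nested partitions $\mathcal P_n$, with $|\mathcal P_0|=1$ and $|\mathcal P_n|\le2^{2^n}$, such that $\sum_n2^{n/2}\operatorname{diam}\mathcal P_n(t)\lesssim w(S)$ for all $t\in S$. Here $\mathcal P_n(t)$ is the cell that contains $t$.

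We also use Theorem 2.14.2 of van der Vaart and Wellner [1996]. For a class $\mathcal G$ with envelope $\bar g$ and $L^2(P)$ bracketing numbers $N_{[\,]}$,

$$\sqrt N\,\mathbb E\sup_{\mathcal G}|(P_N-P)g|\lesssim\int_0^{\|\bar g\|_{L^2(P)}}\sqrt{1+\log N_{[\,]}(x,\mathcal G)}\,dx.\tag{23}$$

The next lemma is a version of the multiplier inequality of Mendelson [2016].

**Lemma 5.2.** *Under Assumption 3.1, for $U\subset E$ and $K\ge0$,*

$$\operatorname{Rad}U\lesssim\frac{w(U)}{\sqrt N},\qquad\omega\big(\xi\mathbf 1\{|\xi|>K\sigma\}\,U\big)\lesssim(1+K)^{-c}\,\frac{\sigma w(U)}{\sqrt N}.$$

*Proof.* The first bound is the first form of the majorizing measure theorem.

For the second, let $\sigma=1$. Split $\{|\xi|>K\}$ into layers $\Omega_j$, where $|\xi|\le1$ for $j=0$ and $2^{j-1}<|\xi|\le2^j$ for $j\ge1$. Their probabilities satisfy $p_j\lesssim2^{-jq}$, and $\Omega_j$ is empty unless $2^j>K$.

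Conditionally on $\Omega_j$, Jensen's inequality gives $\|u\|_{\psi_2}\lesssim\sqrt{\log(e/p_j)}\,\|u\|$. Symmetrize, condition on which observations fall in $\Omega_j$, and apply the majorizing measure theorem. The empirical process of this layer then contributes at most

$$C2^j\sqrt{p_j\log(e/p_j)}\;w(U)/\sqrt N .$$

The Gaussian process obeys the same bound, because $P\xi^2u^2\mathbf 1_{\Omega_j}\lesssim4^jp_j\log(e/p_j)\|u\|^2$. Since $q>2$, summing over $j$ proves the claim. □

**Lemma 5.3.** *Under Assumption 3.1, if $\log|S|\le k$ and $1\le k\le c_0N$, then*

$$\mathfrak e(S)\lesssim\Big(\frac kN\Big)^c\Big(\frac{\sigma w(S)}{\sqrt N}+\max_{t\in S}\|t\|^2\Big).$$

*Proof.* Rescaling $\xi$ and the $\beta_v$, we may take $\sigma=1$. We may also assume that $w(S)>0$.

Take the partitions $\mathcal P_n$ above, and stop at the first $\bar n\ge1$ with $2^{2^{\bar n}}\ge|S|$, where we use singletons. Then $2^{\bar n}\lesssim k$. The cells form a tree. For a cell $v$ at depth $n$, choose $t_v\in v$ and put

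$$\delta_v=\operatorname{diam}v+\frac{w(S)}{\sqrt k},\qquad\zeta_n=\Big(\frac{2^n}N\Big)^{1/4},\qquad\zeta=\Big(\frac kN\Big)^{1/4},\qquad K=\zeta^{-1/6}.$$

Along every path, $\delta_v$ is nonincreasing, $\sum\zeta_n\lesssim\zeta$ and $\sum\zeta_n^2\delta_v\lesssim w(S)/\sqrt N$.

For an edge $e=vv'$ that starts at depth $n$, put

$$g_e=2\xi\mathbf 1\{|\xi|\le K\}(t_{v'}-t_v),\qquad u_e=g_e\mathbf 1\{|g_e|\le K\delta_v/\zeta_n\},\qquad\beta_v=K\zeta_n^2/\delta_v,$$

and let $g_\circ=2\xi t_o$. We have $\|g_e\|_{\psi_2}\lesssim K\delta_v$ and $|g_e-u_e|\le\zeta_ng_e^2/(K\delta_v)$. Therefore

$$\|g_e-u_e\|_{\psi_1}\lesssim K\zeta_n\delta_v.\tag{24}$$

The $g_e$ telescope along paths. So (24) gives $\|u_{vt}\|_{L^2(P)}\lesssim K\delta_v$, while summing the truncation levels gives $\|u_{vt}\|_\infty\lesssim K\delta_v/\zeta_n$. Also $\log n_v\lesssim2^n$. Consequently

$$A_1\lesssim\frac{w(S)}{K\sqrt N},\qquad A_2\lesssim\frac{K^3w(S)}{\sqrt N},\qquad a\lesssim K^2\zeta=\zeta^{2/3}.$$

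Thus $a\le1$ when $c_0$ is small, and $A_1+aA_2\lesssim\zeta^{1/6}w(S)/\sqrt N$.

The residual at the leaf $t$ is

$$2\xi\mathbf 1\{|\xi|>K\}(t-t_o)+\sum_e(g_e-u_e),$$

where the sum runs along the path to $t$. By Lemma 5.2, the first part contributes at most $CK^{-c}w(S)/\sqrt N$.

For the second part, use (24), Bernstein's inequality, and a union bound over the at most $2^{2^{n+1}}$ edges at each depth. Since $2^n\lesssim N$, for $x\ge4$ and with probability at least $1-Ce^{-x/2}$, all edges satisfy

$$|(P_N-P)(g_e-u_e)|\lesssim xK\zeta_n^3\delta_v .$$

The same holds for $G(g_e-u_e)$. Summing along paths and integrating in $x$, this part contributes at most $CK\zeta\,w(S)/\sqrt N$. □
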